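\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Derivation of the Candidate Sequences for Time-Fuel Optimal Control of LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transfer of a controllable single input linear time invariant (LTI) system to the origin, with $|u|\le1$ and least cost $\int_0^{t_f}(k+|u|)\,dt$, $k>0$, is studied. The system has order $n$ and real non-zero eigenvalues. Sarkar, Patil and Kar counted the bang-off-bang sequences compatible with three bounds on the roots of the switching function. A short bijective proof of their theorem is given, without summations or separate cases for even and odd $n$. Up to a change of sign there are $2M_{n+1}+M_n-3$ such sequences, where $M_m=\binom{m}{\lfloor m/2\rfloor}$, and the bijections list them. It is also shown that every optimal control follows one of two alternating sequences when arcs of zero duration are allowed. Hence two static optimization problems suffice for every $n$. An example shows that direct switching between $+1$ and $-1$ can be optimal in the abnormal case, which the two problems also cover.
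\end{abstract}

\section{Introduction}
A time-fuel optimal control balances the duration of a state transfer against the $L_1$ norm of the input. For a controllable single input LTI system with real non-zero eigenvalues, Pontryagin's minimum principle (PMP) \cite{pontryagin} shows that such a control is piecewise constant with values $+1$, $0$ and $-1$. Its computation therefore has a discrete part, the order of these values, and a continuous part, the switching instants.

For fuel optimal control with fixed final time, the bound of $2n$ switchings is due to H\'ajek \cite{hajek}. Agrachev and Kazandjian \cite{agrachev} study existence, uniqueness and structure for the fuel cost, including abnormal extremals. The discrete part of the time-fuel problem for general $n$ was treated by Sarkar, Patil and Kar \cite{spk}. Their main theorem \cite[Theorem 3]{spk} gives the number of \emph{candidate sequences}, namely those which respect the bounds on how often the switching function meets the levels $+1$, $0$ and $-1$. Their proof, the only earlier one known to us, cuts a sequence into three segments and solves a system of integer constraints in eight cases. It then evaluates a double binomial sum for each of four families and each parity of $n$.

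In this article, only one family is counted: the sequences that begin with $0$. Such a sequence has an odd number of switchings, so one of the two signs takes part in fewer switchings than the other. This determines which signs may be placed in front of it, and so accounts for the remaining sequences. The one family is counted by a single cut in a word of $+$ and $-$ signs. The whole argument consists of Lemma \ref{lem:count} and Theorem \ref{thm:count}, and it uses no result of \cite{spk}.

For completeness, the root bounds are proved first. After the count, we show that two static programs solve the control problem, whereas the number used in \cite{spk} grows exponentially with $n$.

The notion of candidate, the sign symmetry, the exclusion of the alternating sequence and the form of the static programs come from \cite{spk}. Counting roots by Rolle's theorem is classical \cite{pontryagin}, and it is applied to the derivative of a fuel optimal switching function in \cite{inci}, for instance. The cut in Lemma \ref{lem:count} is the standard device of breaking a lattice path at its last corner of a given type.

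\section{Mathematical Notation and Preliminaries}
The size of a set $S$ is written $\mathcal N(S)$, and $M_m=\binom{m}{\lfloor m/2\rfloor}$. A finite sequence $s$ over $\{-1,0,+1\}$ is called \emph{regular} if zero and non-zero entries alternate in it and its last entry is non-zero. Its \emph{conjugate} is $-s$.

A \emph{switching} of a regular sequence is a pair of adjacent entries. Let $\nu_+(s)$ and $\nu_-(s)$ be the numbers of switchings that involve $+1$ and $-1$ respectively. The \emph{height} of $s$ is
\[
h(s)=\max\{\nu_+(s),\nu_-(s)\}.
\]
A \emph{reversal} is a block $(+1,0,-1)$ or $(-1,0,+1)$ of consecutive entries. For example, $(0,-1,0,+1)$ has $\nu_+=1$, $\nu_-=2$, height $2$ and one reversal. The \emph{alternating sequence}
\[
\tilde u=(+1,0,-1,0,\dots,0,(-1)^n)
\]
has $2n+1$ entries, height $n$ and $n$ reversals.

\section{Problem Formulation}
Let the system be
\begin{equation}\label{eq:sys}
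\dot x=Ax+Bu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in[-1,1],
\end{equation}
with $u$ measurable. Throughout, $(A,AB)$ is controllable and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are real, possibly repeated. The first assumption is equivalent to $(A,B)$ being controllable and $A$ invertible. An input steers $x_0$ to the origin at time $t_f$ exactly when
\begin{equation}\label{eq:reach}
x_0=-\int_0^{t_f}e^{-At}Bu(t)\,dt.
\end{equation}
We fix a state $x_0\ne0$ for which this is possible, and we identify inputs that agree almost everywhere.

\begin{problem}\label{prb}
Given $k>0$, minimize $J=\int_0^{t_f}(k+|u(t)|)\,dt$ over all $t_f$ and all admissible $u$ satisfying \eqref{eq:reach}.
\end{problem}

\subsection{Necessary Conditions for Problem \ref{prb}}
\begin{thm}[PMP \cite{pontryagin}]\label{thm:pmp}
If $u^*$ is optimal with trajectory $x^*$, then there are $\eta\in\{0,1\}$ and $p(t)=e^{-A^Tt}p(0)$, with $(\eta,p(0))\ne0$, such that for almost every $t$ the value $u^*(t)$ minimizes
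\[
H(t,v)=\eta(k+|v|)+p(t)^T(Ax^*(t)+Bv)
\]
over $|v|\le1$. Moreover, $\min_{|v|\le1}H(t_f,v)=0$.
\end{thm}

The principle is stated in \cite{spk} in its \emph{normal} form $\eta=1$. We retain the \emph{abnormal} case $\eta=0$ because it does occur (Section \ref{sec:example}). In terms of the switching function $\psi(t)=p(0)^Te^{-At}B$, the minimization gives
\begin{equation}\label{eq:rule}
u^*(t)=\begin{cases}
+1&\text{if }\psi(t)<-\eta,\\
0&\text{if }|\psi(t)|<\eta,\\
-1&\text{if }\psi(t)>\eta.
\end{cases}
\end{equation}

\begin{lem}\label{lem:roots}
Each of $\psi$ and $\dot\psi$ has at most $n-1$ real roots.
\end{lem}
\begin{proof}
We have $p(0)\ne0$, since otherwise $\eta=1$ and $\min_vH(t_f,v)=k$. By controllability, neither function vanishes identically. By the Cayley--Hamilton theorem, both are annihilated by $\prod_{i=1}^n(\frac d{dt}+\lambda_i)$.

We show by induction that a function $f\not\equiv0$ annihilated by the product of the first $m$ factors has at most $m-1$ roots. Put $g=\dot f+\lambda_mf$. If $g\equiv0$, as is the case for $m=1$, then $f$ has no root. Otherwise $\frac d{dt}(e^{\lambda_mt}f)=e^{\lambda_mt}g$ has at most $m-2$ roots, and Rolle's theorem gives the claim.
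\end{proof}

\begin{thm}[cf. {\cite{hajek}, \cite[Theorem 2]{spk}}]\label{thm:nec}
An optimal control $u^*$ has the following properties.
\begin{enumerate}
\item[(i)] It is piecewise constant with values in $\{-1,0,+1\}$. If $\eta=1$, it never switches directly between $+1$ and $-1$. If $\eta=0$, it takes only the values $\pm1$.
\item[(ii)] Its last value is non-zero.
\item[(iii)] The function $\psi$ takes the value $0$ at most $n-1$ times, and each of the values $\pm1$ at most $n$ times.
\item[(iv)] It has at most $2n$ discontinuities.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma \ref{lem:roots} and Rolle's theorem give (iii). Then \eqref{eq:rule} and the continuity of $\psi$ give (i) and (iv). For $\eta=0$, (ii) follows from (i). For $\eta=1$, the terminal condition reads $k+\min\{0,1-|\psi(t_f)|\}=0$, so $|\psi|>1$ near $t_f$.
\end{proof}

\subsection{Candidate Sequences}
Let $\eta=1$. By (i) and (ii), the successive values of $u^*$ form a regular sequence. By \eqref{eq:rule}, each switching that involves $\pm1$ requires a root of $\psi\pm1$, and each reversal requires a root of $\psi$. The three bounds in (iii) thus lead to the candidates of \cite[Section III]{spk}.

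\begin{defn}
A \emph{candidate sequence} is a regular sequence with height at most $n$ and at most $n-1$ reversals. The set of candidates whose first non-zero entry is $+1$ is denoted by $S^+$.
\end{defn}

In the notation of \cite{spk}, $\nu_-$ and $\nu_+$ are the indices $p$ and $q$. The short sequences $(+1)$ and $(0,+1)$ are included, as they are in the count given there.

If $\eta=0$, then $u^*$ changes sign at most $n-1$ times. Inserting an off arc of zero duration at each sign change again produces a candidate.

\subsection{Number of Candidate Sequences}
For $m\ge0$, let $Z_m$ be the set of regular sequences of height at most $m$ that begin with $0$ and end with $+1$.

\begin{lem}\label{lem:count}
$\mathcal N(Z_m)=M_{m+1}-1$.
\end{lem}
\begin{proof}
A sequence $(0,w_1,0,\dots,w_r,0,+1)$ is determined by the possibly empty word of signs $w=w_1\cdots w_r$. If $w$ has $a$ pluses and $b$ minuses, then $\nu_+=2a+1$ and $\nu_-=2b$. So the sequence lies in $Z_m$ exactly when
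\[
a<\alpha:=\lfloor (m+1)/2\rfloor,\qquad b<\beta:=\lceil (m+1)/2\rceil.
\]
Extend such a $w$ to a word with exactly $\alpha$ pluses and $\beta$ minuses: append the pair $+-$, then the missing minuses, then the missing pluses. This is a bijection onto the words of that composition which contain an adjacent pair $+-$. Its inverse cuts just before the last such pair. Of the $M_{m+1}$ words of that composition, only ${-}\cdots{-}{+}\cdots{+}$ has no such pair.
\end{proof}

\begin{thm}[{\cite[Theorem 3]{spk}}]\label{thm:count}
For every $n\ge1$,
\[
\mathcal N(S^+)=2M_{n+1}+M_n-3.
\]
\end{thm}
\begin{proof}
Each conjugate pair of candidates has exactly one member in $S^+$ and exactly one that ends with $+1$. We count the latter.

A regular sequence $z$ that begins with $0$ has an odd number of switchings, so $\nu_+(z)\ne\nu_-(z)$. Placing $\pm1$ in front of $z$ raises $\nu_\pm$ by one. Therefore one sign preserves the height and the other raises it by one:
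\begin{equation}\label{eq:key}
\{h(+1,z),\,h(-1,z)\}=\{h(z),\,h(z)+1\}.
\end{equation}
The regular sequences of height at most $n$ that end with $+1$ are thus, without repetition, the sequence $(+1)$ together with
\begin{itemize}
\item the members of $Z_n$,
\item the members of $Z_n$, preceded by the sign that preserves the height,
\item the members of $Z_{n-1}$, preceded by the sign that raises it.
\end{itemize}
Each of these has at most $2n$ switchings, and a reversal uses the two switchings next to its zero. Hence the only one with $n$ or more reversals is $(-1)^n\tilde u$. Its removal offsets the sequence $(+1)$, which leaves $2\mathcal N(Z_n)+\mathcal N(Z_{n-1})$ candidates. Lemma \ref{lem:count} completes the proof.
\end{proof}

Applying Pascal's rule to one copy of $M_{n+1}$ gives the form printed in \cite{spk}:
\[
\mathcal N(S^+)=\begin{cases}
\binom n{(n-2)/2}+2\binom n{n/2}+\binom{n+1}{n/2}-3,& n\text{ even},\\[1mm]
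3\binom n{(n-1)/2}+\binom{n+1}{(n+1)/2}-3,& n\text{ odd}.
\end{cases}
\]
The proof also lists the candidates. Table \ref{tab} carries this out for $n=3$.

\begin{table}[ht]
\caption{Eleven of the twelve candidates ending with $+1$ for $n=3$; the twelfth is $(+1)$}
\label{tab}
\centering
\begin{tabular}{cccc}
\hline
Extended word & $z\in Z_3$ & Height preserved & Height raised ($z\in Z_2$)\\
\hline
${+}{-}{-}{+}$ & $(0,+)$ & $(-,0,+)$ & $(+,0,+)$\\
${-}{+}{-}{+}$ & $(0,-,0,+)$ & $(+,0,-,0,+)$ & $(-,0,-,0,+)$\\
${+}{+}{-}{-}$ & $(0,+,0,+)$ & $(-,0,+,0,+)$ & \\
${-}{+}{+}{-}$ & $(0,-,0,+,0,+)$ & $(-,0,-,0,+,0,+)$ & \\
${+}{-}{+}{-}$ & $(0,+,0,-,0,+)$ & $-\tilde u$ (removed) & \\
\hline
\end{tabular}
\end{table}

\section{Characterization of Time-Fuel Optimal Control}
This section and the next do not enter the proof of Theorem \ref{thm:count}. When arcs may have zero duration, a sequence also represents all its sub-sequences. We first recover the sign patterns of the general input in \cite[Section IV]{spk}.

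\begin{prop}\label{prop:super}
Every candidate is, up to conjugation, a sub-sequence of some
\[
(+1,0,s_1,0,\dots,s_{n-1},0,(-1)^n),\qquad s_i=\pm1,
\]
in which $\sum_is_i$ is $0$ for odd $n$ and $-1$ for even $n$.
\end{prop}
\begin{proof}
Take a longest regular super-sequence of height at most $n$. By \eqref{eq:key} it does not begin with $0$, so $\nu_++\nu_-$ is even. Its height is $n$, since otherwise a $0$ could be placed in front. If $\nu_\sigma\le n-2$ for a sign $\sigma$, an entry $0$ could be replaced by $(0,\sigma,0)$. Hence $\nu_+=\nu_-=n$. Up to conjugation, the non-zero entries are then $+1,s_1,\dots,s_n$, with $1+2\sum_{i<n}s_i+s_n=0$. Since $\sum_{i<n}s_i\equiv n-1\pmod 2$, the claim follows.
\end{proof}

For optimal controls, two of these patterns are enough.

\begin{thm}\label{thm:two}
For every optimal control $u^*$, normal or abnormal, there are $\sigma\in\{-1,+1\}$ and $0=t_0\le t_1\le\dots\le t_{2n+1}=t_f$ such that
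\begin{equation}\label{eq:form}
u^*(t)=\begin{cases}
\sigma(-1)^j,&t\in(t_{2j},t_{2j+1}),\quad j=0,\dots,n,\\
0,&t\in(t_{2j-1},t_{2j}),\quad j=1,\dots,n.
\end{cases}
\end{equation}
\end{thm}
\begin{proof}
By Lemma \ref{lem:roots}, the sign changes of $\dot\psi$ divide $[0,t_f]$ into at most $n$ intervals, on which $\psi$ is alternately strictly increasing and strictly decreasing. By \eqref{eq:rule}, $u^*$ runs through $+1,0,-1$ on an interval of increase and through $-1,0,+1$ on an interval of decrease, with some arcs possibly of zero duration. Each block ends with the value that starts the next. Joining the blocks gives an initial part of $\tilde u$ or $-\tilde u$, which we complete with arcs of zero duration.
\end{proof}

In particular, a candidate need not occur as an optimal control. For $n=3$, the candidate $(+1,0,+1,0,-1,0,-1)$ is not a sub-sequence of $\pm\tilde u$, so it is never optimal with all durations positive.

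\section{Optimal Control Problem to Optimization Problem}
\subsection{Constraints and Cost Function}
Substituting \eqref{eq:form} into $J$ and into \eqref{eq:reach}, multiplied by the invertible matrix $A$, gives for each $\sigma=\pm1$ the program
\begin{equation}\tag{OP$_\sigma$}
\begin{aligned}
\text{Minimize}\quad&kt_{2n+1}+\sum_{j=0}^n(t_{2j+1}-t_{2j})\\
\text{subject to}\quad&Ax_0=\sigma\sum_{j=0}^n(-1)^j\bigl(e^{-At_{2j+1}}-e^{-At_{2j}}\bigr)B,\\
&0=t_0\le t_1\le\dots\le t_{2n+1}.
\end{aligned}
\end{equation}
An infeasible program is assigned the value $+\infty$.

\begin{cor}
Problem \ref{prb} has a solution. Its optimal cost is the smaller of the values of (OP$_{+1}$) and (OP$_{-1}$). Its optimal controls are exactly the inputs \eqref{eq:form} given by the feasible points that attain this value.
\end{cor}
\begin{proof}
Existence follows by the usual compactness argument. Since $k>0$, the final times of a minimizing sequence are bounded. Extend its inputs by zero, and pass to a subsequence along which the final times converge and the inputs converge weakly in $L_2$. The limit is admissible and satisfies \eqref{eq:reach}. It is optimal by weak lower semicontinuity of the $L_1$ norm.

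Every feasible point of (OP$_\sigma$) gives an admissible transfer whose cost equals the objective. By Theorem \ref{thm:two}, every optimal transfer arises in this way.
\end{proof}

\subsection{Discussion}
For $n>2$, the method of \cite{spk} solves $2(M_{n-1}+M_{n-2}-1)$ programs in $2n$ or $2n+1$ variables, which is $390$ programs for $n=10$. The two programs above have $2n+1$ variables each, and they are still non-convex in general.

The substitution $a_j=e^{t_j/l}$ of \cite{spk} applies to them unchanged. If $A=\operatorname{diag}(c_1/l,\dots,c_n/l)$ with integers $c_i$ and $l>0$, the constraints become polynomial after denominators are cleared. The objective may then be replaced by $e^{J/l}=a_{2n+1}^k\prod_{j=0}^na_{2j+1}/a_{2j}$, which is rational for integer $k$.

\subsection{Example}\label{sec:example}
We show that the condition $\eta=1$ in Theorem \ref{thm:nec}(i), which is implicit in \cite{spk}, cannot be dropped. Take
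\[
A=\operatorname{diag}(-1,-2,-3),\quad B=[1,1,1]^T,\quad x_0=[0,1,4]^T,\quad k=30.
\]
Put $y=e^t$, $Y=e^{t_f}$ and $v(y)=u(\log y)$, with $v=0$ beyond $Y$. The constraint and the cost become
\[
\int_1^\infty[1,y,y^2]^Tv(y)\,dy=-x_0,\qquad J=30\log Y+\int_1^Y\frac{|v(y)|}{y}\,dy.
\]
The input $v^*$ equal to $+1$ on $[1,2)$ and $-1$ on $[2,3]$, with $Y=3$, is feasible. Call its cost $J^*$. Let $P(y)=(y-2)(y-3)$, so that $v^*=\operatorname{sgn}P$ almost everywhere on $[1,3]$. Every feasible $v$ has $\int Pv=\int Pv^*$, and hence
\begin{equation}\label{eq:ex}
\int_1^3|P|\,|v^*-v|\,dy=\int_3^\infty Pv\,dy.
\end{equation}
If $Y\le3$, this forces $v=v^*$. Otherwise write $Y=3+\delta$ and $G=\int_1^3(1-|v|)\,dy\le2$. Then
\[
J-J^*\ge30\log(1+\delta/3)-G,
\]
which is positive for $\delta\ge1$.

For $0<\delta<1$, \eqref{eq:ex} gives $\int_1^3|P|(1-|v|)\,dy\le\delta^2/2+\delta^3/3\le\delta^2$. Since $|P(y)|\ge\frac12\operatorname{dist}(y,\{2,3\})$, the part of $[1,3]$ on which $|P|<\delta$ has measure at most $6\delta$. Therefore
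\[
G\le6\delta+\delta<\frac{30\delta}{3+\delta}\le30\log(1+\delta/3).
\]
Thus $v^*$ is the unique optimal control, and it switches directly from $+1$ to $-1$. It has the form \eqref{eq:form} with $\sigma=1$, $t_1=t_2=\log2$ and $t_3=\dots=t_7=\log3$.

\section{Conclusion}
In this article, the count of candidate sequences due to Sarkar, Patil and Kar was obtained from one cut in a word of signs and one observation about prefixing a sign. For controllable single input systems with real non-zero eigenvalues, the monotone pieces of the switching function further reduce the control problem to two static programs. The efficient global solution of these programs for large $n$ is left for future work.

\begin{thebibliography}{9}
\bibitem{pontryagin} L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze and E.~F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}. New York: Interscience, 1962.
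\bibitem{hajek} O.~H\'ajek, ``$L_1$-optimization in linear systems with bounded controls,'' \emph{J. Optim. Theory Appl.}, vol.~29, pp.~409--436, 1979.
\bibitem{agrachev} A.~Agrachev and B.~Kazandjian, ``Optimal control for linear systems with $L^1$-norm cost,'' arXiv:2404.07913, 2024.
\bibitem{spk} R.~Sarkar, D.~U. Patil and I.~N. Kar, ``Characterization of minimum time-fuel optimal control for LTI systems,'' arXiv:2102.10831, 2021.
\bibitem{inci} T.~Z. Inci and B.~Boyacioglu, ``Switching structure and finite-event optima for one-orbit minimum-fuel in-plane HCW maneuvers,'' arXiv:2611.19406, 2026.
\end{thebibliography}

\end{document}
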